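# Sharp Kernel-Free Bounds for Merton's Problem under Multivariate Fake Stationary Affine Volterra Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fake stationary Volterra–Heston markets, Merton's problem with utility $x^\gamma/\gamma$, $0<\gamma<1$, has been solved up to the unspecified explosion time of a Riccati–Volterra equation. We find the horizon that is guaranteed by the mean $m$ and the variance $v$ of the spot variance alone. For one asset with risk premium $\theta$ and correlation $\rho\le0$, the value is finite for every completely monotone kernel and every stabilizer if
$$T<T_*=\frac{2(1-\gamma)^2\,m}{\gamma(1-\gamma+\gamma\rho^2)\,\theta^2\,v}.$$
For each $T>T_*$ it is infinite in a fake stationary rough Heston model with a non-constant initial function. For $T<T_*$ we compute the supremum, over all models, of the mean logarithm of the value. For $d$ assets sharing these parameters, volatility spillovers divide the guaranteed horizon by exactly $d$. For $\rho>0$ we locate the horizon within a factor of two. For exponential utility, without spillovers and with correlations in $(-1,0]$, we compute the exact infimum of the mean certainty equivalent.

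## 1 Introduction

Rough volatility models describe the spot variance by a stochastic Volterra equation, and the affine ones (Abi Jaber, Larsson and Pulido, 2019) remain tractable through Riccati–Volterra equations. Such models are in general not stationary. Pagès (2024) and Gnabeyeu and Pagès (2025) showed that a deterministic factor in the noise, the *stabilizer*, can keep the first two moments constant. This led to the *fake stationary* Volterra–Heston models of Gnabeyeu, Pagès and Rosenbaum (2025, 2026).

Gnabeyeu (2026) solved Merton's problem in a multivariate version of these models. His result for power utility (Theorem 3.7 there) holds under an exponential moment condition and for $T<T_{\max}$, the lifetime of a time-inhomogeneous Riccati–Volterra equation. No estimate of $T_{\max}$ is given. The extension to jumps by Dro and Gnabeyeu (2026) also takes solvability as a hypothesis. Some restriction is needed, since expected utility can be infinite already in Markovian models (Korn and Kraft, 2004).

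The known estimates concern constant coefficients. Han and Wong (2021) give conditions on the parameters for global solvability; see Aichinger and Desmettre (2023) for several assets. Gerhold, Gerstenecker and Pinter (2019) and Keller-Ressel and Majid (2020), the works closest to ours, bound moment explosion times for a given fractional kernel. Abi Jaber, Gutekunst, Herdegen and Hobson (2026) treat the different problem of consumption over an infinite horizon. In the fake stationary setting, the quadratic coefficient of the Riccati equation is itself defined implicitly by a convolution equation, and it is not bounded uniformly over the models.

We ask what fake stationarity by itself guarantees to the investor. We fix the two constant moments, the risk premia and the correlations, and let the kernels, the drift and the initial function vary. To our knowledge this extremal problem has not been studied.

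**Main contributions.**

1. We prove a lower bound $T_*$ on the horizon of the power utility problem that involves neither the kernels nor the drift matrix. It holds for nonpositive correlations, and half of it holds for all correlations. The proof rests on a closed differential inequality for the *variance* of the logarithm of the opportunity process.
2. We construct fake stationary rough Heston models showing that $T_*$ cannot be increased, for one asset or for equal correlations. When these are nonpositive, our bound on the value is exact too. Spillovers then shorten the guaranteed horizon of $d$ identical assets by the factor $d$, although no marginal mean or variance changes.
3. For exponential utility, with a diagonal drift matrix and correlations in $(-1,0]$, we find the exact worst-case mean certainty equivalent.

The extremal models use a non-constant initial function $\varphi$, as allowed in Gnabeyeu (2026), and their kernels vary with the required accuracy. We do not claim that the constants are optimal for a fixed kernel, or when $\varphi\equiv I$.

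**Organization of the Work.** Section 2 defines the class of models and two families of examples. Section 3 states the results, and Section 4 evaluates them numerically. Section 5 contains the main proofs. The examples are constructed in Appendix A.

**Notations.** We write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$. Products of two vectors and inequalities between vectors are componentwise. The gamma and beta functions are $\Gamma$ and $\mathrm B$, and $\mathcal E$ is the stochastic exponential. The constant $C$ may change from line to line.

## 2 Preliminaries: Fake stationary models with prescribed moments

Fix $T>0$, $d\ge1$, and numbers $m_i,v_i,\theta_i>0$ and $\rho_i\in[-1,1]$ for $1\le i\le d$. Let $(B,B^\perp)$ be a $2d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Put $\bar\rho_i=\sqrt{1-\rho_i^2}$ and $W^i=\rho_iB^i+\bar\rho_iB^{\perp,i}$. The variance process solves
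$$V_t=\varphi(t)V_0+\int_0^tK(t-s)\big(\mu(s)+DV_s\big)ds+\int_0^tK(t-s)\varsigma(s)\sqrt{\operatorname{diag}(V_s)}\,dW_s. \tag{2.1}$$
The volatility-of-volatility constants $\nu_i$ of Gnabeyeu (2026) are absorbed in the stabilizer $\varsigma$.

**Assumption 2.1.**

- $K=\operatorname{diag}(K_i)$, where each $K_i\not\equiv0$ is completely monotone, and $\int_0^hK_i^2+\int_0^T|K_i(\cdot+h)-K_i|^2=O(h^\vartheta)$ for some $\vartheta>0$.
- $D_{ii}<0$, and $D_{ij}\ge0$ for $i\ne j$. The off-diagonal entries are the *spillovers*.
- $\varphi,\mu,\varsigma$ are bounded Borel functions on $[0,T]$. The matrices $\varphi,\varsigma$ are diagonal, $\varphi(0)=I$ and $\varsigma\ge0$.

We work on $[0,T]$, so we impose no conditions at infinity. We do not require $\mu$ to be differentiable.

### 2.1 Fake stationarity and two families of stabilizers

**Definition 2.2.** The class $\mathfrak M$ consists of all continuous $\mathbb R_+^d$-valued weak solutions of equations (2.1) satisfying Assumption 2.1 and
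$$\mathbb E V^i_t=m_i,\qquad \operatorname{Var}(V^i_t)=v_i,\qquad 0\le t\le T,\quad 1\le i\le d .$$
The subclass with diagonal $D$ is denoted by $\mathfrak M^{\rm diag}$.

We use two facts about a locally integrable, completely monotone scalar kernel $K\not\equiv0$ (Gripenberg, Londen and Staffans, 1990, Theorems 5.3.1 and 5.5.4).

- **(R1)** For $\lambda\ge0$, the solution $f_\lambda$ of $f_\lambda+\lambda K*f_\lambda=K$ is completely monotone.
- **(R2)** There is a measure $L$ with $K*L=1$, the resolvent of the first kind. It is the sum of a nonnegative atom at $0$ and a completely monotone density.

Given a model in $\mathfrak M$, let $f\in L^2([0,T],\mathbb R^{d\times d})$ solve $f=K+(KD)*f$, and put $k(t,s)=f(t-s)\varsigma(s)$. Variation of constants gives the forward variance form (compare Gatheral and Keller-Ressel, 2019)
$$\xi_t(u):=\mathbb E[V_u\mid\mathcal F_t]=\xi_0(u)+\int_0^tk(u,s)\sqrt{\operatorname{diag}(V_s)}\,dW_s,\qquad t\le u. \tag{2.2}$$
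Here $\xi_0(u)$ is affine in $V_0$ and has mean $m$.

The entries of $k$ are nonnegative. Indeed, take $\Lambda\ge\max_i|D_{ii}|$, and let $f_\Lambda$ be the diagonal kernel given by (R1). Then $f=f_\Lambda+(f_\Lambda(D+\Lambda I))*f$, and every term of the Neumann series is nonnegative. We write
$$(kp)(t)=\int_0^tk(t,s)p(s)\,ds,\qquad (k^*g)(s)=\int_s^Tk(t,s)^\top g(t)\,dt .$$

The extremal models come from the following proposition.

**Proposition 2.3.** *Let $d=1$, $b=v/m$, $\beta\in(0,\frac12)$ and $n\ge1$. Let $V_0$ take the values $m/2$ and $m+2b$, with mean $m$. Consider either*
$$\text{(F)}\quad K(t)=\frac{t^{-\beta}}{\Gamma(1-\beta)},\qquad \varphi(t)=(1+nt)^{-\beta},\qquad \mu_0(t)=\frac{nt^\beta}{\Gamma(\beta)(1+nt)},$$
*or*
$$\text{(E)}\quad K(t)=\varphi(t)=\beta+(1-\beta)e^{-nt},\qquad \mu_0(t)=(1-\beta)ne^{-\beta nt}.$$
*For all small $\lambda>0$ there is a continuous stabilizer $\varsigma_\lambda$ such that (2.1), with $D=-\lambda$ and $\mu=m(\lambda+\mu_0)$, has a solution in $\mathfrak M$. It satisfies $\xi_0=m+(V_0-m)\phi_\lambda$ with $0<\phi_\lambda\le\varphi$.*

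*As $\lambda\downarrow0$, $f_\lambda/K\to1$ and $\varsigma_\lambda\to\varsigma_0$ uniformly on $(0,T]$. In case* (F),
$$\varsigma_0^2(t)=b\,s_\beta\,\Gamma(1-\beta)^2\,\frac{nt^{2\beta}}{1+nt},\qquad s_\beta=\frac{\sin2\pi\beta}{\pi}.$$
*In case* (E), *$\varsigma_0^2(t)=b\,n\,j(nt)$, where $j$ depends only on $\beta$, $0\le j\le2$ and $\int_0^\infty j=\beta^{-2}-1$.*

Family (F) consists of fake stationary rough Heston models with Hurst index $H=\frac12-\beta$.

### 2.2 The market

The bond has a deterministic integrable rate $r$, and the stocks follow
$$dS^i_t=S^i_t\big(r(t)+\theta_iV^i_t\big)dt+S^i_t\sqrt{V^i_t}\,dB^i_t .$$
A strategy is a progressively measurable process $\pi$ with $\sum_i\int_0^T(\pi^i_t)^2V^i_t\,dt<\infty$ a.s. It represents proportions of wealth for power utility and amounts for exponential utility. The corresponding wealth is $X^\pi$, with $X_0^\pi=x_0>0$.

## 3 Merton's portfolio problem: Sharp bounds

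### 3.1 The guaranteed horizon for power utility

▷ *Problem formulation.* Let $0<\gamma<1$. Define the random variable $\mathcal Y\in[0,\infty]$ by
$$\operatorname*{ess\,sup}_\pi\ \mathbb E\Big[\frac{(X_T^\pi)^\gamma}{\gamma}\,\Big|\,\mathcal F_0\Big]=\frac{x_0^\gamma}{\gamma}\exp\Big(\gamma\int_0^Tr(s)\,ds+\mathcal Y\Big).$$
By stopping and Fatou's lemma, the supremum is unchanged if the wealth and $\sum_i\int_0^T(\pi^i)^2V^i$ are required to be bounded. So $\mathcal Y$ does not depend on the integrability conditions placed on strategies in Gnabeyeu (2026). Set
$$q=\frac{\gamma}{1-\gamma},\qquad a_i=\frac{q\theta_i^2}{2},\qquad \chi_i=q\rho_i\theta_i,\qquad \delta_i=\frac1{1+q\rho_i^2},\qquad \ell_i=\frac{m_i}{\sqrt{v_i}} .$$
The number $\delta_i$ is the distortion power of Zariphopoulou (2001). The Riccati–Volterra equation is
$$z=k^*G(z),\qquad G_i(z)=\frac q2(\theta_i+\rho_iz_i)^2+\frac{z_i^2}2=a_i+\chi_iz_i+\frac{z_i^2}{2\delta_i}. \tag{3.1}$$
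Its bounded solutions correspond to the continuous solutions $\psi$ of the equation in Gnabeyeu (2026), through
$$\psi(T-t)=\int_t^Tf(u-t)^\top G(z(u))\,du,\qquad z(t)=\varsigma(t)\psi(T-t).$$
The following verification result is standard in method. We include it because we cannot assume exponential moments.

**Proposition 3.1.** *If (3.1) has a bounded solution on $[0,T]$, then $\pi^{*,i}=(\theta_i+\rho_iz_i)/(1-\gamma)$ is optimal, and*
$$\mathcal Y=\int_0^TG(z(t))^\top\xi_0(t)\,dt<\infty .$$

In that case $\mathcal Y$ is affine in $V_0$, so $\mathbb E\mathcal Y$ is also its value at $V_0=m$. The central quantity of this paper is
$$T_*=\frac{\ell_*}{A},\qquad\text{where}\quad \ell_*=\min_i\delta_i\ell_i,\qquad A=\sum_{i=1}^da_i\sqrt{v_i}. \tag{3.2}$$

#### 3.1.1 The degenerate correlation case

**Theorem 3.2.** *Let $\rho_1=\dots=\rho_d\le0$, and let $\delta$ be the common value of the $\delta_i$.*

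*(a) If $T<T_*$, then (3.1) has a bounded solution in every model of $\mathfrak M$, and*
$$\sup_{\mathfrak M}\mathbb E\mathcal Y=T\sum_ia_im_i+\delta\min_i\ell_i^2\,\Big[-\log\Big(1-\frac T{T_*}\Big)-\frac T{T_*}\Big].$$

*(b) If $T>T_*$, there is a model in $\mathfrak M$ with $\mathcal Y=\infty$ a.s.*

For $d=1$, part (a) reads
$$\sup_{\mathfrak M}\ e^{\mathbb E\mathcal Y}=(1-T/T_*)^{-\delta m^2/v}.$$
The right side is $(\mathbb Ee^{aT\zeta/\delta})^\delta$, where $\zeta$ has the Gamma law with mean $m$ and variance $v$. Informally, the extremal variance draws a new Gamma-distributed level just after time $0$ and then stays there.

#### 3.1.2 The general correlation case

Theorem 3.2 is a special case of the next two results. For $0\le x<\ell_*$ put
$$h(x)=\max_i\frac{\ell_i\,x}{\delta_i\ell_i-x}.$$

**Theorem 3.3 (Lower bound on the horizon).** *Consider any model in $\mathfrak M$.*

*(a) If all $\rho_i\le0$ and $T<T_*$, then (3.1) has a unique bounded solution, and*
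$$\sum_i\frac{m_i}{2\delta_i}\int_0^Tz_i^2\,dt\le\int_0^{AT}h(x)\,dx,\qquad \mathbb E\mathcal Y\le T\sum_ia_im_i+\int_0^{AT}h(x)\,dx. \tag{3.3}$$

*(b) For arbitrary correlations, (3.1) has a unique bounded solution if $T<T_*/2$.*

The hedging demand is $\rho_iz_i/(1-\gamma)$, so (3.3) also bounds it in $L^2$, uniformly over the models.

**Theorem 3.4 (Extremal models).** *Suppose that, after relabelling, $\ell_1\le\ell_i$ and $|\rho_1|\ge|\rho_i|$ for all $i$. The correlations may have any signs.*

*(a) If $T>T_*$, there is a model in $\mathfrak M$ with $\mathcal Y=\infty$ a.s.*

*(b) If $T<T_*$, then $\sup_{\mathfrak M}\mathbb E\mathcal Y\ge T\sum_ia_im_i+\int_0^{AT}h$.*

*In both parts it suffices to use models in which $V^1$ belongs to family* (F) *and $K_i\equiv1$ for $i\ge2$.*

Under this hypothesis the maximum defining $h$ is attained at $i=1$, so that
$$\int_0^{AT}h=\delta_1\ell_1^2\Big[-\log\Big(1-\frac T{T_*}\Big)-\frac T{T_*}\Big]. \tag{3.4}$$
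Without spillovers, no relation between the assets is needed.

**Corollary 3.5.** *Let all $\rho_i\le0$, and put*
$$T_i=\frac{\delta_im_i}{a_iv_i}=\frac{2(1-\gamma)^2m_i}{\gamma(1-\gamma+\gamma\rho_i^2)\theta_i^2v_i}.$$
*If $T>\min_iT_i$, then $\mathcal Y=\infty$ a.s. in some model of $\mathfrak M^{\rm diag}$. If $T<\min_iT_i$, then*
$$\sup_{\mathfrak M^{\rm diag}}\mathbb E\mathcal Y=-\sum_i\frac{\delta_im_i^2}{v_i}\log\Big(1-\frac T{T_i}\Big).$$

**Proof.** For diagonal $D$, both (3.1) and the formula of Proposition 3.1 split into $d$ scalar ones. Apply Theorem 3.2 to each asset, and take independent products of the one-dimensional examples. □

If all assets have the same $(m_i,v_i,\theta_i,\rho_i)$ with $\rho_i\le0$, the guaranteed horizon is therefore $T_1$ without spillovers and $T_*=T_1/d$ with them.

**Remark.** Let $d=1$, $\rho=0$ and $K\equiv\varphi\equiv1$. This is the classical Heston model, with $D=-\lambda$ and $\varsigma^2=2\lambda v/m$. For $\lambda=2/T_*$, the function $x=v\psi/m$ solves $T_*x'=1-2x+2x^2$ and explodes at time $\frac{3\pi}4T_*$. So the lower bound on the lifetime has the right order already in this model. Theorem 3.4 shows that memory closes the remaining gap.

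### 3.2 The guaranteed certainty equivalent for exponential utility

Let $U(x)=-e^{-\gamma x}/\gamma$ with $\gamma>0$, and consider a model in $\mathfrak M^{\rm diag}$. The Riccati–Volterra equation is now
$$z=k^*G^{\rm e}(z),\qquad G_i^{\rm e}(z)=\tfrac12(\theta_i-\rho_iz_i)^2-\tfrac12z_i^2 , \tag{3.5}$$
where $z(t)=-\varsigma(t)\psi(T-t)$ in the notation of Gnabeyeu (2026). It has a bounded nonnegative solution for every $T$; the short proof is recalled in Section 5. Put
$$Y_t=\int_t^TG^{\rm e}(z(u))^\top\xi_t(u)\,du,\qquad \mathcal Y^{\rm e}=Y_0 .$$
Call $\pi$ admissible if $\exp(-\gamma e^{\int_t^Tr}X^\pi_t-Y_t)$ is of class (D). This includes all strategies admissible in that paper. As in its Theorem 3.12, the value is
$$-\frac1\gamma\exp\Big(-\gamma e^{\int_0^Tr}x_0-\mathcal Y^{\rm e}\Big). \tag{3.6}$$
Thus $\mathcal Y^{\rm e}/\gamma$ is the certainty equivalent of access to the stocks.

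**Theorem 3.6.** *If $-1<\rho_i\le0$ for all $i$, then for every $T>0$*
$$\inf_{\mathfrak M^{\rm diag}}\mathbb E\mathcal Y^{\rm e}=\sum_{i=1}^d\frac{m_i\theta_i^2T/2}{1+(1-\rho_i^2)\,\theta_i^2\,v_i\,T/(4m_i)} .$$

The numerators are the gains in the market with constant variances $m_i$. Here the formula corresponds to a compound Poisson law with exponential jumps, whose Laplace transform is $\exp\big(-mu/(1+uv/(2m))\big)$, in place of the Gamma law.

For logarithmic utility there is no extremal problem, since the value depends on the model only through the $m_i$ (Gnabeyeu, 2026).

## 4 Numerical illustration

Take identical assets with $m=0.04$, $\sqrt v=0.04$, $\theta=2$ and $\rho=-0.7$. Theorem 3.2 and Corollary 3.5 give the following guaranteed horizons, in years.

| $\gamma$ | 0.2 | 0.5 | 0.8 |
|---|---|---|---|
| no spillovers, any $d$ | 44.5 | 8.39 | 1.06 |
| spillovers allowed, $d=10$ | 4.45 | 0.839 | 0.106 |

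With the same parameters and no spillovers, the mean certainty equivalent for exponential utility is at least $1/(1+0.0204\,T)$ times its constant-variance value. This exceeds $90\%$ at $T=5$.

The experiments of Gnabeyeu (2026) have diagonal $D$, $\theta_i=0.1$, $\rho=(-0.7,-0.55)$ and $(v_i/m_i)_i=(0.0016,0.0012)$. For $\gamma=0.8$ these give $\min_iT_i\approx1.06\times10^4$. The Riccati–Volterra equation is therefore solvable on the horizons used there, whatever the kernels.

## 5 Proofs of the main results

▷ *Preliminaries.* The first lemma is a variant of Abi Jaber, Larsson and Pulido (2019, Lemma 7.3).

**Lemma 5.1.** *Let $u,u^\perp$ be bounded $\mathbb R^d$-valued processes, measurable for $\mathcal F_0\otimes\mathcal B([0,T])$. Then*
$$Z=\mathcal E\Big(\sum_i\int_0^\cdot\sqrt{V^i}\,\big(u_i\,dB^i+u_i^\perp\,dB^{\perp,i}\big)\Big)$$
*is a martingale. Under $\mathbb Q=Z_T\cdot\mathbb P$ we have $\sup_t\mathbb E^{\mathbb Q}|V_t|<\infty$, and $\eta(t)=\mathbb E^{\mathbb Q}[V_t\mid\mathcal F_0]$ is the unique solution of*
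$$\eta=\xi_0+k(g\eta),\qquad g_i=\rho_iu_i+\bar\rho_iu_i^\perp .$$
*In particular, for bounded deterministic $g$, the solution of $\eta=m+k(g\eta)$ is nonnegative.*

**Proof.** Let $\tau_n=\inf\{t:|V_t|\ge n\}\wedge T$ and $\mathbb Q_n=Z_{\tau_n}\cdot\mathbb P$. Since $V\ge0$, we have $V_t1_{t<\tau_n}\le\xi_{t\wedge\tau_n}(t)$. By (2.2) and Girsanov's theorem, the bounded function $e_n(t)=\mathbb E^{\mathbb Q_n}[|V_t|1_{t<\tau_n}]$ satisfies
$$e_n\le C+C\,|f|*e_n .$$
The Cauchy–Schwarz and Gronwall inequalities bound $e_n$ uniformly in $n$. Hence $\mathbb E[Z_{\tau_n}\log Z_{\tau_n}]\le C\int_0^Te_n$ is bounded. So $(Z_{\tau_n})$ is uniformly integrable and $\mathbb EZ_T=1$.

Fatou's lemma gives the moment bound. The stochastic integral in (2.2), corrected by its Girsanov drift, is then a $\mathbb Q$-martingale. This gives the linear equation, whose solution is unique. For the last claim take $u=\rho g$, $u^\perp=\bar\rho g$, and average over $\mathcal F_0$. □

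Suppose that $z$ is a bounded solution of (3.1) on $[t_0,T]$, and put $Y_t=\int_t^TG(z(u))^\top\xi_t(u)\,du$. Then
$$Y_t+\int_{t_0}^tG(z(u))^\top V_u\,du=\int_{t_0}^TG(z(u))^\top\xi_{t\wedge u}(u)\,du .$$
By (2.2) and the stochastic Fubini theorem, on $[t_0,T]$,
$$dY_t=-\sum_iG_i(z(t))V^i_t\,dt+\sum_iz_i(t)\sqrt{V^i_t}\,dW^i_t,\qquad Y_T=0. \tag{5.1}$$
The same holds for (3.5), with $G^{\rm e}$ in place of $G$.

**Proof of Proposition 3.1.** Let $J_t=(X^\pi_t)^\gamma\exp(\gamma\int_t^Tr+Y_t)$. By (5.1) and Itô's formula,
$$\frac{dJ_t}{J_t}=-\frac{\gamma(1-\gamma)}2\sum_i(\pi^i_t-\pi^{*,i}_t)^2V^i_t\,dt+\sum_i\sqrt{V^i_t}\,\big(\gamma\pi^i_t\,dB^i_t+z_i\,dW^i_t\big).$$
So $J$ is a positive supermartingale. For $\pi=\pi^*$ it is a martingale, by Lemma 5.1. □

The next lemma bounds the value from below without any solution of (3.1).

**Lemma 5.2.** *Let $w$ be bounded and $\mathcal F_0\otimes\mathcal B([0,T])$-measurable, and let $\eta=\xi_0+k((\chi+w)\eta)$. Then*
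$$\mathcal Y\ge\sum_i\int_0^T\Big(a_i-\frac{\delta_i}2w_i^2\Big)\eta^i\,dt\quad\text{a.s.}$$

**Proof.** In Lemma 5.1 take
$$u_i=q\theta_i+\frac{\delta_i\rho_iw_i}{1-\gamma},\qquad u_i^\perp=\delta_i\bar\rho_iw_i ,$$
so that $g=\chi+w$. Use the strategy $\pi=\theta+u$. Jensen's inequality gives
$$\log\mathbb E[(X_T^\pi)^\gamma\mid\mathcal F_0]\ge\mathbb E^{\mathbb Q}[\gamma\log X_T^\pi-\log Z_T\mid\mathcal F_0].$$
The stochastic integrals against the $\mathbb Q$-Brownian motions are martingales. Hence
$$\mathcal Y\ge\sum_i\int_0^T\Big(\frac\gamma2(\theta_i+u_i)^2-\frac{u_i^2+(u_i^\perp)^2}2\Big)\eta^i\,dt .$$
The bracket equals $a_i-\frac{1-\gamma}2(u_i-q\theta_i)^2-\frac12(u_i^\perp)^2=a_i-\frac{\delta_i}2w_i^2$. □

### Proof of Theorem 3.3

**Step 1** (*An $L^2$ bound suffices*). We have $|k(t,s)|\le C|f(t-s)|$ with $f\in L^2$. The contraction principle in $L^\infty$, applied backward from $T$, gives a unique maximal solution of (3.1). Either it is bounded on $[0,T]$, or it is locally bounded but unbounded on some interval $(t_0,T]$. By the Cauchy–Schwarz inequality,
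$$1+|z(s)|^2\le C+C\int_s^T(1+|z|^2)^2\,du .$$
Gronwall's lemma gives $1+|z(s)|^2\le C\exp\big(C\int_s^T(1+|z|^2)\,du\big)$. So it suffices to bound $\int_t^T|z|^2$ uniformly over all $t$ in the interval of existence.

**Step 2** (*The variance inequality*). Fix a small $\varepsilon>0$ and put
$$y(t)=\big(\operatorname{Var}(Y_t)+\varepsilon^2\big)^{1/2}.$$
On compact subintervals, the martingale part of (5.1) is square integrable and $\sup|Y|\in L^2$. Itô's formula therefore shows that $y$ is absolutely continuous, with $y(T)=\varepsilon$ and
$$2yy'=\sum_im_iz_i^2-2\sum_iG_i(z)\operatorname{Cov}(Y_t,V^i_t).$$
Fake stationarity gives $\operatorname{Cov}(Y_t,V^i_t)\le y\sqrt{v_i}$. Since $G_i\ge0$, we obtain
$$y'\ge\sum_i\Big(\frac{m_iz_i^2}{2y}-\sqrt{v_i}\,G_i(z)\Big). \tag{5.2}$$
The kernel, the drift and the stabilizer do not appear in (5.2).

**Step 3** (*Nonpositive correlations*). Since $k\ge0$ and $G\ge0$, we have $z\ge0$. Since $\chi_i\le0$, it follows that
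$$G_i(z)\le a_i+\frac{z_i^2}{2\delta_i}. \tag{5.3}$$
Let $x(t)=y(t)+At\ge y(t)$, and choose $\varepsilon$ so that $x(T)=\varepsilon+AT<\ell_*$. Wherever $x<\ell_*$, (5.2) and (5.3) give
$$x'\ge\sum_i\frac{m_iz_i^2}{2\delta_i}\Big(\frac{\delta_i}x-\frac1{\ell_i}\Big)\ge\frac1{h(x)}\sum_i\frac{m_iz_i^2}{2\delta_i}\ge0 .$$
By continuity, $x\le x(T)<\ell_*$ on the whole interval of existence. Multiplying by $h(x)$ and integrating,
$$\sum_i\frac{m_i}{2\delta_i}\int_t^Tz_i^2\,ds\le\int_0^{\varepsilon+AT}h .$$
By Step 1, $z$ is bounded on $[0,T]$. Letting $\varepsilon\downarrow0$ gives the first bound in (3.3). The second follows from (5.3) and $\mathbb E\mathcal Y=\sum_im_i\int_0^TG_i(z)$.

**Step 4** (*Arbitrary correlations*). Choose $\varepsilon$ with $\varepsilon+AT<\ell_*/2$. Wherever $y<\ell_*$, put $\Delta=\ell_*/y-1>0$. Then (5.2) gives
$$-y'\le\sum_i\sqrt{v_i}\Big(a_i+\chi_iz_i-\frac{\Delta z_i^2}{2\delta_i}\Big).$$
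Since $\chi_i^2=2a_i(\delta_i^{-1}-1)$, we have $\chi_iz_i\le a_i/\Delta+\frac\Delta2(\delta_i^{-1}-1)z_i^2$. Hence
$$-y'\le\frac{A}{1-y/\ell_*}-\frac\Delta2\sum_i\sqrt{v_i}\,z_i^2 . \tag{5.4}$$
Drop the last term and integrate backward from $T$. This gives $y-y^2/(2\ell_*)\le\varepsilon+AT<\ell_*/2$. So $y$ stays below a constant smaller than $\ell_*$, and $\Delta$ is bounded away from zero. Integrating (5.4) now bounds $\int_t^T|z|^2$, and Step 1 applies. □

### Proof of Theorem 3.4

We drop the index $1$ from $m_1,v_1,\delta_1,\chi_1$, and put $b=v/m$ and $c_i=\sqrt{v_i/v}$. We shall construct, for every small $\beta>0$, a model such that for each $N\ge0$, almost surely,
$$\mathcal Y\ge T\sum_ia_im_i+\frac\delta b\Big[m\log\Big(1+\frac Nm\Big)-\Big(1-\frac T{T_*}\Big)N\Big]-C\sqrt\beta\,(1+N). \tag{5.5}$$
In this proof, $C$ depends only on $T$, $\gamma$ and $(m_i,v_i,\theta_i,\rho_i)_i$.

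The theorem follows from (5.5). If $T>T_*$, fix $\beta$ so small that the coefficient of $N$ is positive, and let $N\to\infty$. If $T<T_*$, take $N=mT/(T_*-T)$, let $\beta\downarrow0$, and use (3.4).

**Step 1** (*A test function for the limit kernel*). As $\lambda\downarrow0$ and then $n\to\infty$, the kernel $k$ of family (F) tends to
$$k_\beta(t,s)=\sqrt{bs_\beta}\,(t-s)^{-\beta}s^{\beta-1/2}.$$
Note that $(k_\beta1)(t)=\sqrt{bs_\beta t}\;\mathrm B(\beta+\frac12,1-\beta)\le C\sqrt\beta$.

Let $\mathrm B_\beta=\mathrm B(2\beta,1-\beta)$ and $\omega(x)=\min\{(x-1)^+,1\}$. For $0<\tau\le\beta$ define
$$p_0(s)=\frac{T^{-\beta}s^{\beta-1/2}}{\sqrt{bs_\beta}\,\mathrm B_\beta}\,\omega(s/\tau).$$
Rescaling the integration variable gives
$$\eta_0(t):=(k_\beta p_0)(t)=(t/T)^\beta\,\Omega(t/\tau),\qquad \Omega(x)=\mathbb E\,\omega(x\Theta),$$
where $\Theta$ has the Beta$(2\beta,1-\beta)$ law. The function $\Omega$ is nondecreasing and tends to $1$. For $1<x\le2$,
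$$\Omega(x)\ge\frac{x-1}2\,\mathbb P\Big(\Theta\ge\frac{x+1}{2x}\Big)\ge c\,(x-1)^{2-\beta},$$
with $c=c(\beta)>0$. Hence $\omega^2/\Omega$ is bounded on $(1,\infty)$ and tends to $1$ at infinity.

Put $\bar\eta=m+N\eta_0$, a nondecreasing function. Since $\Omega\le1$, for $s>\tau$ we have
$$\frac{N^2p_0(s)^2}{\bar\eta(s)}\le\frac{\omega^2}{\Omega}\Big(\frac s\tau\Big)\cdot\frac{N^2(s/T)^{2\beta}}{bs_\beta\mathrm B_\beta^2\,s\,\big(m+N(s/T)^\beta\big)} .$$
The last fraction is at most $N$ times an integrable function of $s$ that does not depend on $N$ or $\tau$. Its integral over $[0,T]$ equals
$$\frac{N-m\log(1+N/m)}{b\,\beta s_\beta\mathrm B_\beta^2},\qquad\text{and}\qquad 2\beta s_\beta\mathrm B_\beta^2=1+O(\beta).$$
Also $\int_0^T\eta_0\to T/(1+\beta)$ as $\tau\downarrow0$. By dominated convergence we can fix $\tau$, independently of $N$, so that
$$\int_0^T\eta_0\ge T(1-2\beta),\qquad \int_0^T\frac{N^2p_0^2}{\bar\eta}\le\frac2b\Big[N-m\log\Big(1+\frac Nm\Big)\Big]+C\beta N. \tag{5.6}$$

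**Step 2** (*The first asset*). Take $V^1$ from family (F). In this step, $k$ and $\xi_0$ refer to this scalar model. By Proposition 2.3 we can choose $n$ large, and then $\lambda$ small, so that
$$|k(t,s)/k_\beta(t,s)-1|\le\beta,\qquad|\xi_0(t)/m-1|\le\beta\qquad(\tau\le s<t\le T).$$
Define
$$p=(Np_0+\chi\bar\eta)1_{[\tau,T]},\qquad \eta^1=\xi_0+kp .$$
On $[0,\tau)$ we have $\eta^1=\xi_0\in[m/2,m+2b]$. On $[\tau,T]$, since $\bar\eta$ is nondecreasing,
$$|\eta^1-\bar\eta|\le\beta\bar\eta+2|\chi|\,\bar\eta\cdot(k_\beta1)\le C\sqrt\beta\,\bar\eta .$$
For small $\beta$, the process $w_1=p/\eta^1-\chi$ is therefore bounded, and $\eta^1=\xi_0+k((\chi+w_1)\eta^1)$.

On $[0,\tau)$ we have $w_1=-\chi$. On $[\tau,T]$ we have $w_1\eta^1=Np_0+\chi(\bar\eta-\eta^1)$. Apply $(x+y)^2\le(1+\sqrt\beta)x^2+(1+1/\sqrt\beta)y^2$ and (5.6). This gives
$$\int_0^Tw_1^2\eta^1\le\frac2b\Big[N-m\log\Big(1+\frac Nm\Big)\Big]+C\sqrt\beta(1+N), \tag{5.7}$$
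$$\int_0^T\eta^1\ge T(m+N)-C\sqrt\beta(1+N),\qquad 0<\eta^1\le C(1+N). \tag{5.8}$$

**Step 3** (*The other assets follow the first*). Let $\kappa=1/\beta$ and
$$U_t=e^{-\kappa t}(V^1_0-m)+\int_0^t\kappa e^{-\kappa(t-s)}(V^1_s-m)\,ds .$$
This is an average of centred variables of variance $v$, so $|\operatorname{Cov}(U_t,V^1_t)|\le v$. For $i\ge2$ define
$$\varsigma_i(t)^2=\frac{2\kappa}{m_i}\big(v_i-c_i^2\operatorname{Cov}(U_t,V^1_t)\big)\in\Big[0,\frac{4\kappa v_i}{m_i}\Big].$$
With new independent Brownian motions, let
$$dV^i_t=\kappa\big(m_i-c_im+c_iV^1_t-V^i_t\big)dt+\varsigma_i(t)\sqrt{V^i_t}\,dW^i_t,\qquad V^i_0=m_i-c_im+c_iV^1_0 .$$
The hypothesis $\ell_1\le\ell_i$ says that $m_i-c_im\ge0$. Given $V^1$, this is a square-root equation with continuous coefficients and nonnegative drift at zero. It has a nonnegative strong solution by the Yamada–Watanabe theorem.

The system has the form (2.1), with $D_{ii}=-\kappa$ and $D_{i1}=\kappa c_i$. Moreover
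$$V^i_t=m_i+c_iU_t+\int_0^te^{-\kappa(t-s)}\varsigma_i(s)\sqrt{V^i_s}\,dW^i_s .$$
Hence $\mathbb EV^i_t=m_i$ and $\operatorname{Cov}(V^i_t,V^1_t)=c_i\operatorname{Cov}(U_t,V^1_t)$. By Itô's formula,
$$\frac d{dt}\operatorname{Var}(V^i_t)=2\kappa\big(c_i\operatorname{Cov}(V^i_t,V^1_t)-\operatorname{Var}(V^i_t)\big)+m_i\varsigma_i^2=2\kappa\big(v_i-\operatorname{Var}(V^i_t)\big).$$
Since $\operatorname{Var}(V^i_0)=v_i$, the model belongs to $\mathfrak M$.

**Step 4** (*Conclusion*). Apply Lemma 5.2 with $w=(w_1,0,\dots,0)$. The first component of $\eta$ is the function $\eta^1$ of Step 2, because $D_{1i}=0$ for $i\ge2$. The other components are nonnegative and satisfy
$$(\eta^i)'=\kappa(m_i-c_im+c_i\eta^1-\eta^i)+\chi_i\varsigma_i\eta^i\ge\kappa(m_i-c_im+c_i\eta^1)-\kappa'\eta^i ,$$
where $\kappa'=\kappa+C\sqrt\kappa$. Using (5.8),
$$\begin{aligned}\int_0^T\eta^i&\ge\frac\kappa{\kappa'}\int_0^T\big(1-e^{-\kappa'(T-s)}\big)\big(m_i-c_im+c_i\eta^1(s)\big)ds\\&\ge T(m_i+c_iN)-C\sqrt\beta(1+N).\end{aligned}$$
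Finally,
$$T\sum_ia_ic_i=\frac{AT}{\sqrt v}=\frac\delta b\cdot\frac T{T_*}.$$
Inserting these estimates, (5.7) and (5.8) into Lemma 5.2 gives (5.5). □

### Proof of Theorem 3.6

Equation (3.5) and $\mathcal Y^{\rm e}$ split over the assets, and examples can be combined as independent products. We therefore write the proof for $d=1$. In this proof,
$$a=\theta^2/2,\qquad \chi=-\rho\theta\ge0,\qquad c=1-\rho^2>0,\qquad b=v/m,$$
so that $G^{\rm e}(z)=a+\chi z-cz^2/2$. By Fubini's theorem, if $z=k^*g$ and $\eta=m+kp$ with $g,p$ bounded, then
$$m\int_0^Tg=\int_0^T(g\eta-zp). \tag{5.9}$$

**Step 1** (*Solvability and verification*). A local bounded solution of (3.5) has the form $z(t)=\varsigma(t)\Psi(T-t)$, where $\Psi=K*(a+g\Psi)$ for a bounded function $g$. For $\Lambda\ge\sup|g|$ this reads $\Psi=f_\Lambda*(a+(g+\Lambda)\Psi)$. By (R1) and the Neumann series, $\Psi\ge0$. Thus $0\le z\le k^*(a+\chi z)$, and Gronwall's lemma excludes explosion.

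Let $J_t=\exp(-\gamma e^{\int_t^Tr}X^\pi_t-Y_t)$ and $\tilde\pi_t=\gamma e^{\int_t^Tr}\pi_t$. By (5.1),
$$dJ/J=\tfrac12(\tilde\pi-\theta+\rho z)^2V\,dt-\sqrt V\,(\tilde\pi\,dB+z\,dW).$$
For several assets the right side is summed over them. So $J$ is a submartingale for admissible $\pi$. For $\tilde\pi=\theta-\rho z$ it is a martingale, by Lemma 5.1. This proves (3.6).

The same lemma with $\pi=0$ gives
$$e^{-Y_t}=\mathbb E\Big[\exp\Big(-\frac12\int_t^T(\theta-\rho z)^2V\,ds\Big)\Bigm|\mathcal F_t\Big]\le1 .$$
Hence our admissibility condition is implied by the uniform integrability required in Gnabeyeu (2026).

**Step 2** (*Removing the linear term*). Let $z_0\ge0$ solve the equation with $G_0(z)=a-cz^2/2$; it exists by Step 1. Then
$$G^{\rm e}(z)-G_0(z_0)=\chi z+w\,(z-z_0),\qquad w=-\tfrac c2(z+z_0).$$
Let $\eta=m+k(w\eta)$, which is nonnegative by Lemma 5.1. Apply (5.9) to $z-z_0$, with $p=w\eta$. This gives
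$$m\int_0^T\big(G^{\rm e}(z)-G_0(z_0)\big)=\int_0^T\chi z\eta\ge0 .$$
So $\mathbb E\mathcal Y^{\rm e}\ge m\int_0^TG_0(z_0)$.

**Step 3** (*The lower bound*). Now let $\eta\ge0$ solve $\eta=m-c\,k(z_0\eta)$, and put $I=\int_0^Tz_0^2\eta$ and $\eta_*=\inf\eta$. By (5.9),
$$m\int_0^TG_0(z_0)=\int_0^T\Big(a+\frac c2z_0^2\Big)\eta\ge aT\eta_*+\frac c2I. \tag{5.10}$$
Fix $t$, and for $s\le t$ set
$$M(s)=m-c\int_0^sk(t,u)z_0(u)\eta(u)\,du .$$
By (R1), $k(t,u)\le k(s,u)$ for $u<s$. Hence $M(s)\ge\eta(s)$, with equality at $s=t$. It follows that
$$-M'\le c\,k(t,\cdot)\,z_0\sqrt\eta\,\sqrt M .$$
By (2.2), $m\int_0^tk(t,s)^2ds\le\operatorname{Var}(V_t)=v$. Integrating the last display and using the Cauchy–Schwarz inequality,
$$\sqrt m\le\sqrt{\eta(t)}+\frac c2\sqrt{bI}.$$
Take the infimum over $t$ and apply Cauchy–Schwarz once more:
$$m\le\Big(aT\eta_*+\frac c2I\Big)\Big(\frac1{aT}+\frac{cb}2\Big).$$
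With (5.10), this gives $\mathbb E\mathcal Y^{\rm e}\ge maT/(1+acbT/2)$, which is the claimed lower bound.

**Step 4** (*Sharpness*). If $p$ is bounded and $\eta=m+kp$ is bounded away from zero, then (5.9) gives
$$\mathbb E\mathcal Y^{\rm e}=\int_0^T\Big(a\eta-z(p-\chi\eta)-\frac c2z^2\eta\Big)\le\int_0^T\Big(a\eta+\frac{(p-\chi\eta)^2}{2c\eta}\Big). \tag{5.11}$$
Use family (E). Put
$$m_*=\frac m{(1+acbT/2)^2},\qquad \zeta(x)=\big(\sqrt m-x(\sqrt m-\sqrt{m_*})\big)^2,\qquad u(t)=\beta^2\int_0^{nt}j\in[0,1),$$
and let $p_0=\beta\varsigma_0\,\zeta'(u)/b$. Since $j\le2$, uniformly in $n$ and $t$,
$$\int_0^tK(t-s)\varsigma_0(s)p_0(s)\,ds=\zeta(u(t))-m+O(\beta).$$
Since $(\zeta')^2/\zeta=4(\sqrt m-\sqrt{m_*})^2$, we also have
$$\int_0^T\frac{p_0^2}{\zeta(u)}\le\frac4b(\sqrt m-\sqrt{m_*})^2 .$$

Fix $\beta$ and let $n\to\infty$. Then $u(t)\to1-\beta^2$ for $t>0$. Also $\int_0^T\varsigma_0\to0$, because $\varsigma_0^2$ has bounded mass, which concentrates at the origin.

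Take $p=p_0+\chi\zeta(u)$. Choosing $n$ large and then $\lambda$ small, we obtain
$$\eta=\zeta(u)+O(\beta),\qquad p-\chi\eta=p_0+O(\beta),\qquad \int_0^T\zeta(u)\,dt=Tm_*+O(\beta).$$
Since $\zeta(u)\ge m_*>0$, (5.11) yields
$$\mathbb E\mathcal Y^{\rm e}\le aTm_*+\frac2{cb}(\sqrt m-\sqrt{m_*})^2+O(\beta)=\frac{maT}{1+acbT/2}+O(\beta).$$
Letting $\beta\downarrow0$ completes the proof. □

## A Supplementary proof: Proposition 2.3

Here constants may depend on $\beta,n,T$, but not on $\lambda\in(0,1]$. The use of shifted kernels as input curves is suggested by Abi Jaber and El Euch (2019).

**Step 1** (*Identities for $\lambda=0$*). Euler's integral for ${}_2F_1(1,c;1;-nt)=(1+nt)^{-c}$ gives, for $0<c<1$,
$$\frac{\sin\pi c}\pi\int_0^t(t-s)^{-c}\frac{ns^c}{1+ns}\,ds=1-(1+nt)^{-c}. \tag{A.1}$$
Let $L$ be the resolvent of the first kind of $K$, and let $l$ be the density of its absolutely continuous part. We claim that in both cases
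$$K*\mu_0=1-\varphi,\qquad 0\le\mu_0\le l,\qquad K^2*\varsigma_0^2=b(1-\varphi^2). \tag{A.2}$$

In case (F), $l(t)=t^{\beta-1}/\Gamma(\beta)$. The two identities are (A.1) with $c=\beta$ and $c=2\beta$.

In case (E), Laplace transforms show that $L$ has a unit atom at $0$ and that $l=\mu_0$. By (R2) and scaling, the resolvent of the first kind of $K^2$ has a unit atom and a nonincreasing density $nj(n\,\cdot)$. That is,
$$K^2+K^2*\big(nj(n\,\cdot)\big)=1 .$$
This proves (A.2). Differentiating at $0$ gives $j(0)=2(1-\beta)$, and letting $t\to\infty$ gives $\int_0^\infty j=\beta^{-2}-1$.

**Step 2** (*The stabilizer for $\lambda>0$*). Let $\phi_\lambda=\varphi-\lambda f_\lambda*\varphi\le\varphi$. In case (E), $\phi_\lambda=f_\lambda$. In case (F), $\varphi=K(\cdot+1/n)/K(1/n)$, and the resolvent equation at time $t+1/n$ gives
$$K(1/n)\,\phi_\lambda(t)=f_\lambda(t+1/n)+\lambda\int_0^{1/n}f_\lambda(t+1/n-s)K(s)\,ds .$$
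In both cases, by (R1), $\phi_\lambda$ is positive and nonincreasing, with $\phi_\lambda(0)=1$.

Let $M_\lambda$ be the resolvent of the first kind of the completely monotone kernel $f_\lambda^2$. Define
$$\varsigma_\lambda^2=-b\,M_\lambda*(\phi_\lambda^2)'\ge0,\qquad\text{so that}\qquad f_\lambda^2*\varsigma_\lambda^2=b(1-\phi_\lambda^2). \tag{A.3}$$

**Step 3** (*Continuity and convergence*). On $(0,T]$ we have $0\le K-f_\lambda\le\lambda K*K\le C\lambda K$. So $f_\lambda/K\to1$ uniformly. From $\phi_\lambda'=\varphi'-\lambda f_\lambda-\lambda f_\lambda*\varphi'$ we get
$$|(\phi_\lambda^2)'-(\varphi^2)'|\le C\lambda K .$$

Next, $f_\lambda^2=K^2+K^2*\varrho_\lambda$ for a function with $|\varrho_\lambda|\le C\lambda K$.

- In case (E), take $\varrho_\lambda=M_0*(f_\lambda^2-K^2)'$.
- In case (F), put $\alpha=1-\beta$. The Mittag-Leffler series gives $f_\lambda^2-K^2=\sum_{i\ge1}e_i\lambda^it^{i\alpha-2\beta}$, where $\sum e_ix^i$ is entire. Now use $t^{i\alpha-2\beta}=(t^{-2\beta}*t^{i\alpha-1})/\mathrm B(1-2\beta,i\alpha)$ term by term.

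Convolving the second identity of (A.3) with $M_0$ and differentiating,
$$\varsigma_\lambda^2+\varrho_\lambda*\varsigma_\lambda^2=-b\,M_0*(\phi_\lambda^2)' .$$
The function $M_0*K$ is bounded on $[0,T]$; in case (F) it is a multiple of $t^\beta$. So the right side is continuous and equals $\varsigma_0^2+O(\lambda)$ uniformly. Since $\|\varrho_\lambda\|_{L^1}=O(\lambda)$, the function $\varsigma_\lambda$ is continuous for small $\lambda$ and converges uniformly to $\varsigma_0$.

**Step 4** (*A nonnegative solution*). We use Abi Jaber and El Euch (2019, Theorem A.1(ii)). It states that a multidimensional convolution Volterra equation with deterministic initial value has a continuous weak solution, with all moments bounded on $[0,T]$, if:

- its coefficients are continuous with linear growth, and
- its kernel satisfies the $L^2$ conditions of Assumption 2.1 and has a resolvent of the first kind.

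Apply this for each of the two values of $V_0$, with time as a second coordinate. We obtain a solution of
$$V=V_0+K*dZ,\qquad dZ=\big(\lambda m+(m-V_0)\mu_0-\lambda V^+\big)dt+\varsigma_\lambda\sqrt{V^+}\,dW,\qquad Z_0=0 .$$
By the stochastic Fubini theorem, $Z=L*(V-V_0)$.

Suppose that a path of $V$ has a negative minimum on $[0,T]$, attained at $t_*>0$. On a left neighbourhood of $t_*$ the noise vanishes, so $Z$ and $V$ are $C^1$ there, and
$$Z'(t_*)\ge-V_0\,\mu_0(t_*).$$
The function $R=V-V_{t_*}$ is nonnegative, and $R(t_*-s)=O(s)$. Since $l$ is nonincreasing,
$$(L*R)(t_*)-(L*R)(t_*-\varepsilon)\le\int_0^\varepsilon l(s)R(t_*-s)\,ds=o(\varepsilon).$$
Now $Z_t=(L*R)(t)+(V_{t_*}-V_0)L([0,t])$. Since $l>0$ and $l\ge\mu_0$, this gives
$$Z'(t_*)\le(V_{t_*}-V_0)\,l(t_*)<-V_0\,\mu_0(t_*),$$
a contradiction. Hence $V\ge0$.

By (A.2), $V$ solves (2.1), and variation of constants gives
$$V_t=m+(V_0-m)\phi_\lambda(t)+\int_0^tf_\lambda(t-s)\varsigma_\lambda(s)\sqrt{V_s}\,dW_s .$$
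Thus $\mathbb EV_t=m$. Since $\operatorname{Var}(V_0)=(m/2)(2b)=v$, (A.3) gives
$$\operatorname{Var}(V_t)=v\phi_\lambda(t)^2+mb\big(1-\phi_\lambda(t)^2\big)=v .$$
So the model belongs to $\mathfrak M$. □
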